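# A Multiplier-Free Proof of Optimality for SDP-Based LQ Control of Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Vahedi Noori and Babazadeh on finite-horizon linear quadratic (LQ) control of linear time-varying (LTV) systems: the Q-function matrices solve a single semidefinite program (SDP) and yield the optimal feedback gains. The original proof constructs Lagrange multipliers and verifies the KKT conditions. Here the Riccati solution is subtracted from the decision variables. The constraints then imply that the difference cannot increase along an optimal trajectory and ends nonnegative, and optimality follows from this one chain of scalar inequalities. No assumption is added.

The chain also clarifies the original statement. The optimizer is never unique, so the theorem cannot be read as a uniqueness claim. However, every optimizer for which the gain formula is defined gives a controller that is optimal from every initial state at time zero. The results carry over to the data-driven SDP for noise-free data of full row rank.

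## 1. Introduction

An LQ controller can be computed recursively, from the Riccati equation, or in one step, from a convex program. The second route is attractive when the dynamics are unknown, because the linear matrix inequalities (LMIs) involved can often be written in terms of measured trajectories. Finite-horizon designs of this kind are given in [1] for linear time-invariant (LTI) systems and in [2] for LTV systems.

Several works take the Q-function matrix as the unknown and reach it through Lagrangian duality. The infinite-horizon LTI problem is treated in [3, 4]. In [5], the Q-function matrices of a finite-horizon problem with nondegenerate noise are identified as dual optimal, using strong duality and the KKT conditions. A KKT argument is also used for stochastic systems in [6]. For deterministic LTV systems, Vahedi Noori and Babazadeh [7, Theorem 2] show that the Q-function matrices solve an SDP and determine the optimal gains. Their data-driven designs rest on this theorem, whose proof is again a KKT verification.

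A second line of work uses the principle that solutions of a Bellman inequality bound the value function [8, 9]. Programs over Q-functions based on this principle appear in [10, 11, 12]. The closest to the present setting are [10, Proposition 2.1] and the deterministic program in [11, Eq. (15)], whose constraint is the stationary analogue of the one studied below. Finite-horizon LMIs for the value function are analyzed in [13, 14].

The SDP of [7] has two features that require care. Its objective involves only the initial value matrix, so it does not force the Q-function variables to their upper bounds. Its constraints also allow the block that is inverted in the gain formula to be singular.

The contributions of this paper are as follows. (i) The theorem of [7] is proved from one completed square and one chain of inequalities. (ii) The equality case of that chain shows that the gain formula gives an optimal controller at every optimizer where it is defined, whereas the proof in [7] treats one optimizer. (iii) The optimizer is shown never to be unique, and all optimizers are found when the state matrices are invertible.

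The tools are classical. Completion of squares is standard in LQ theory [15], the comparison idea is that of [8, 9, 10], and subtracting the value function to simplify the stage cost is known as potential-based shaping [16]. What is offered here is their use on this SDP.

Section 2 fixes the setting, and Section 3 contains the proof. Section 4 treats the data-driven programs and compares the argument with earlier ones. Section 5 gives two examples.

**Notation:** $\mathbb S^n$ is the set of real symmetric $n\times n$ matrices, ordered by $\preceq$. The pair $(x,u)$ is a stacked column vector, and time is written as a subscript. For symmetric $M$, put
$$M[v]=v^TMv .$$
Recall that $M\succeq0$ and $M[v]=0$ imply $Mv=0$. A matrix $G\in\mathbb S^{n+m}$ has blocks $G^{11}\in\mathbb S^n$, $G^{12}\in\mathbb R^{n\times m}$, $G^{21}=(G^{12})^T$ and $G^{22}\in\mathbb S^m$.

## 2. Problem setup

Let $n,m,N\ge1$. The system, with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$, and the cost are
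$$x_{k+1}=A_kx_k+B_ku_k,\qquad x_0=z, \tag{1}$$
$$J=\gamma^NQ_f[x_N]+\sum_{k=0}^{N-1}\gamma^k\big(Q_k[x_k]+R_k[u_k]\big). \tag{2}$$
As in [7], it is assumed throughout that $Q_f,Q_k\succeq0$, $R_k\succ0$ and $\gamma\in(0,1]$.

Fix initial states $z_1,\dots,z_r$ spanning $\mathbb R^n$, and let $Z=\sum_iz_iz_i^T$. Write $J(K,z)$ for the cost of the feedback $u_k=K_kx_k$. The design problem is
$$\underset{K_0,\dots,K_{N-1}}{\text{minimize}}\quad\sum_{i=1}^rJ(K,z_i). \tag{3}$$

Let $\Lambda_k=\operatorname{diag}(Q_k,R_k)$ and $E_k=\sqrt\gamma\,\begin{bmatrix}A_k&B_k\end{bmatrix}$. The Riccati recursion starts from $P_N=Q_f$ and sets, for $k=N-1,\dots,0$,
$$\hat G_k=\Lambda_k+E_k^TP_{k+1}E_k=\begin{bmatrix}Q_k+\gamma A_k^TP_{k+1}A_k&\gamma A_k^TP_{k+1}B_k\\ \gamma B_k^TP_{k+1}A_k&R_k+\gamma B_k^TP_{k+1}B_k\end{bmatrix}, \tag{4}$$
$$H_k=\hat G_k^{22},\qquad K_k^*=-H_k^{-1}\hat G_k^{21},\qquad P_k=\hat G_k^{11}-(K_k^*)^TH_kK_k^*. \tag{5}$$
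The $\hat G_k$ are the Q-function matrices. For $v=(x,u)$, expanding the square gives
$$\hat G_k[v]=P_k[x]+a_k(v),\qquad a_k(v):=H_k[u-K_k^*x]\ \ge0. \tag{6}$$

The recursion is well defined. Indeed, if $P_{k+1}\succeq0$, then $\hat G_k\succeq0$ and $H_k\succeq R_k\succ0$, and (6) at $u=K_k^*x$ gives $P_k\succeq0$. No other fact from LQ theory will be assumed.

## 3. Direct solution of the finite-horizon SDP

The following program is Problem 3 of [7].

**Problem 1.** Over $W\in\mathbb S^n$ and $G_0,\dots,G_{N-1}\in\mathbb S^{n+m}$, maximize $\operatorname{trace}(ZW)$ subject to
$$\begin{bmatrix}G_0^{11}-W&G_0^{12}\\G_0^{21}&G_0^{22}\end{bmatrix}\succeq0, \tag{7a}$$
$$\begin{bmatrix}E_k^TG_{k+1}^{11}E_k-G_k+\Lambda_k&E_k^TG_{k+1}^{12}\\G_{k+1}^{21}E_k&G_{k+1}^{22}\end{bmatrix}\succeq0,\qquad 0\le k\le N-2, \tag{7b}$$
$$E_{N-1}^TQ_fE_{N-1}-G_{N-1}+\Lambda_{N-1}\succeq0. \tag{7c}$$

Parts (i) and (ii) below contain the result established in [7, Theorem 2], whose wording is discussed in Remark 1. Part (iii) extends the gain formula to other optimizers.

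**Theorem 1.**

*(i) The point $(G,W)=(\hat G,P_0)$ is optimal for Problem 1. Every feasible point satisfies $W\preceq P_0$ and $G_k\preceq\hat G_k$ for all $k$, and it is optimal if and only if $W=P_0$.*

*(ii) The gains*
$$K_k^*=-(\hat G_k^{22})^{-1}\hat G_k^{21}=-\big(R_k+\gamma B_k^TP_{k+1}B_k\big)^{-1}\gamma B_k^TP_{k+1}A_k$$
*minimize (2) over all input sequences, for every $z$. In particular, they solve (3).*

*(iii) Let $(G,W)$ be any optimal point with all $G_k^{22}$ invertible. From every $x_0=z$, the gains $K_k^G=-(G_k^{22})^{-1}G_k^{21}$ generate the same states and inputs as $K^*$. Hence they also solve (3).*

**Proof.** Change variables to
$$V=P_0-W,\qquad Y_k=\hat G_k-G_k .$$
For $v=(x,u)$ and $w\in\mathbb R^m$, put $v^+=(E_kv,w)$. The quadratic form of the matrix in (7b), evaluated at $(v,w)$, is
$$G_{k+1}[v^+]-G_k[v]+\Lambda_k[v].$$
By (4) and (6), this equals $a_{k+1}(v^+)$ when $G=\hat G$. Likewise, at $(\hat G,P_0)$ the forms in (7a) and (7c) equal $a_0(v)$ and $0$. The constraints therefore say exactly that, for all $v$ and $w$,
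$$Y_0[v]\le V[x]+a_0(v),\qquad Y_{k+1}[v^+]\le Y_k[v]+a_{k+1}(v^+),\qquad 0\le Y_{N-1}[v]. \tag{8}$$

Along a trajectory of (1), write $v_k=\gamma^{k/2}(x_k,u_k)$. Then $E_kv_k=\gamma^{(k+1)/2}x_{k+1}$, so $v_{k+1}$ has the form $v_k^+$.

(i) Since $a_k\ge0$, the point $Y=0$, $V=0$ is feasible. Now take any feasible point and apply $u_k=K_k^*x_k$ from any $z$. Every $a_k(v_k)$ vanishes, so (8) gives
$$\boxed{\,V[z]\ \ge\ Y_0[v_0]\ \ge\ Y_1[v_1]\ \ge\ \cdots\ \ge\ Y_{N-1}[v_{N-1}]\ \ge\ 0.\,} \tag{9}$$
Thus $V\succeq0$. The part of the chain from $Y_k[v_k]$ onward uses the feedback only after time $k$. It can therefore be started from an arbitrary $v_k$, which gives $Y_k\succeq0$. Finally,
$$\operatorname{trace}(ZP_0)-\operatorname{trace}(ZW)=\sum_iV[z_i]\ge0,$$
with equality exactly when $Vz_i=0$ for all $i$, that is, when $V=0$.

(ii) Along any trajectory, (4) and (6) give
$$\Lambda_k[v_k]=\gamma^kP_k[x_k]-\gamma^{k+1}P_{k+1}[x_{k+1}]+a_k(v_k).$$
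Summing yields $J=P_0[z]+\sum_ka_k(v_k)$. The last sum is nonnegative and vanishes under $K^*$.

(iii) At an optimal point $V=0$, so every term of (9) is zero. Since $Y_k\succeq0$,
$$Y_kv_k=0\quad\text{along every trajectory of }K^*\text{ started at time }0. \tag{10}$$
The last $m$ rows of $G_kv_k=\hat G_kv_k$ read
$$G_k^{21}x_k+G_k^{22}u_k=H_k(u_k-K_k^*x_k)=0 .$$
So this trajectory satisfies $u_k=K_k^Gx_k$ for all $k$, and it is the trajectory of $K^G$ from $z$. ∎

This completes the proof of the main result. The next statement, proved in Appendix A, describes the freedom that remains in $G$.

**Theorem 2.** *For any matrices $0\preceq M_k\preceq H_k$, the point defined by*
$$W=P_0,\qquad G_k[(x,u)]=P_k[x]+M_k[u-K_k^*x] \tag{11}$$
*is optimal for Problem 1. If $A_0,\dots,A_{N-2}$ are invertible, every optimal point has this form, and then $K_k^G=K_k^*$ whenever $G_k^{22}$ is invertible.*

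**Remark 1.** Theorem 2 of [7] is worded as a description of the optimal solutions, in the plural, while its proof verifies that $(\hat G,P_0)$ is one of them. The stronger reading, that every optimizer equals $(\hat G,P_0)$, is false for every system: take $M_k=H_k/2$ in (11). What holds for every optimizer is $W=P_0$ together with (10). The choice $M_k=0$ shows that the invertibility hypothesis in Theorem 1(iii) is not automatic.

Problem 2 of [7] is the Schur-complement form of Problem 1 with the extra constraints $G_k^{22}\succ0$. Since $\hat G$ satisfies them, Theorem 1 applies to that program too, and part (iii) then covers all of its optimizers.

**Remark 2.** Uniqueness is restored by including the Q-function in the objective, as is done in [11]. Suppose that $\operatorname{trace}(ZW)+\sum_k\operatorname{trace}(G_k)$ is maximized subject to (7). By Theorem 1(i), $(\hat G,P_0)$ is the greatest feasible point, so it is now the only optimizer.

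## 4. Consequences for data-ensemble-based LQ control

### 4.1. The data-driven program for LTV systems

Take $l$ noise-free trajectories of (1). Let the columns of $X_k$ and $U_k$ be their states and inputs at time $k$, multiplied by $\gamma^{k/2}$. With $D_k=\begin{bmatrix}X_k^T&U_k^T\end{bmatrix}^T$,
$$X_{k+1}=E_kD_k,\qquad 0\le k\le N-1. \tag{12}$$
The following program is Problem 4 of [7].

**Problem 2.** Maximize $\operatorname{trace}(W)$ subject to (7a) and
$$\begin{bmatrix}X_{k+1}^TG_{k+1}^{11}X_{k+1}-D_k^T(G_k-\Lambda_k)D_k&X_{k+1}^TG_{k+1}^{12}\\G_{k+1}^{21}X_{k+1}&G_{k+1}^{22}\end{bmatrix}\succeq0,\qquad 0\le k\le N-2, \tag{13a}$$
$$X_N^TQ_fX_N-D_{N-1}^T(G_{N-1}-\Lambda_{N-1})D_{N-1}\succeq0. \tag{13b}$$

**Corollary 1.** *If (12) holds and every $D_k$ has rank $n+m$, then Theorems 1 and 2 hold for Problem 2.*

**Proof.** By (12), the form in (13a) at $(\alpha,w)$ is the form in (7b) at $(D_k\alpha,w)$. The form in (13b) at $\alpha$ is the form in (7c) at $D_{N-1}\alpha$. Each $D_k$ is onto, so the two programs have the same feasible set. By Theorem 1(i), both objectives are maximized exactly when $W=P_0$. ∎

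### 4.2. Special case: LTI systems

Let $A_k=A$ and $B_k=B$. From one noise-free trajectory, form a matrix $L$ with columns $(x_t,u_t)$ and a matrix $X_L$ with the corresponding columns $x_{t+1}$. Then (12) holds with $D_k=L$ and $X_{k+1}=\sqrt\gamma X_L$ for every $k$. If $L$ has rank $n+m$, Corollary 1 therefore covers the single-trajectory program [7, Problem 5].

### 4.3. Comparison with existing proofs

Table 1 compares the argument with the original one.

**Table 1.** Ingredients of the two proofs.

| | Proof in [7] | Proof of Theorem 1 |
|---|---|---|
| Constraints used | Schur complements, with $G_k^{22}\succ0$ | The LMIs as stated |
| Multipliers | Three families, one defined recursively | None |
| Conditions checked beyond feasibility | Four slackness and seven stationarity equations | The chain (9) |
| General tools | KKT sufficiency, derivatives of matrix inverses | Completion of a square |
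| Gain formula justified at | One optimizer | Every optimizer where it is defined |

The proofs in [11, 12] concern discounted infinite-horizon programs and use a Bellman operator that is monotone and contractive. Adapted to Problem 1, that route becomes a backward induction on the minimized forms $\inf_wG_{k+1}[(x,w)]$, and it gives the bounds in Theorem 1(i). A further argument is then needed for the gains of a general optimizer, because those bounds need not be attained.

The chain (9) expresses the same comparison principle, but the stage costs have cancelled and no form in the unknown $G$ is minimized. Feasibility reduces to $a_k\ge0$, optimality is the comparison of the two ends of the chain, and gain recovery is its equality case.

## 5. Examples

Both examples have $n=m=1$ and $\gamma=Q_k=R_k=Q_f=1$.

**Example 1.** Let $N=1$ and $A_0=B_0=1$. Then $H_0=2$, $K_0^*=-1/2$ and $P_0=3/2$. By Theorem 2, the optimal points are
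$$W=\frac32,\qquad G_0=\begin{bmatrix}3/2+\mu/4&\mu/2\\ \mu/2&\mu\end{bmatrix},\qquad 0\le\mu\le2 .$$
Only $\mu=2$ gives the Q-function matrix, but every $\mu>0$ gives the gain $-1/2$.

**Example 2.** Let $N=2$, $A_0=0$ and $A_1=B_0=B_1=1$. Then $P_0=1$, $K_0^*=0$ and $K_1^*=-1/2$. Take $W=1$ and $G_0=G_1=I_2$. The forms in (7a), (7b) and (7c) are $u^2$, $u^2+w^2$ and $(x+u)^2$, so this point is feasible. It is optimal because $W=P_0$.

Here $K_1^G=0\ne K_1^*$, so the invertibility assumption on the $A_k$ in Theorem 2 cannot be dropped. Both controllers give $x_1=0$ and have the same trajectories, in agreement with Theorem 1(iii). From a perturbed state $x_1\ne0$, however, $K_1^G$ has cost-to-go $2x_1^2$ instead of $3x_1^2/2$. The objective of Remark 2 avoids this.

## 6. Conclusion

Once the Riccati solution is subtracted, optimality in the SDP of [7] follows from a single monotone chain along the optimal trajectories. The same chain shows that every optimizer with invertible blocks $G_k^{22}$ gives a controller that is optimal from time zero, although its matrices need not be the Q-function matrices. When the Q-function itself is wanted, adding $\sum_k\operatorname{trace}(G_k)$ to the objective recovers it uniquely, from the model or from noise-free data of full row rank.

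## Appendix A: Proof of Theorem 2

For the point (11), $V=0$, and (6) gives $Y_k[v]=(H_k-M_k)[u-K_k^*x]$. Hence $0\le Y_k[v]\le a_k(v)$ for all $k$ and $v$, which implies (8). The point is optimal by Theorem 1(i).

Now let $A_0,\dots,A_{N-2}$ be invertible, and put $F_k=A_k+B_kK_k^*$. The identity $H_kK_k^*=-\hat G_k^{21}$ rearranges to
$$R_kK_k^*=-\gamma B_k^TP_{k+1}F_k .$$
Thus $F_kx=0$ implies $K_k^*x=0$, and then $A_kx=0$. So $F_0,\dots,F_{N-2}$ are invertible. For each $k\le N-1$, the state $x_k$ under $K^*$ therefore ranges over $\mathbb R^n$ as $z$ does.

Take any optimal point. Equation (10) was derived without invertibility of $G_k^{22}$, and it shows that $Y_k$ annihilates $(x,K_k^*x)$ for every $x$. Consequently,
$$Y_k[(x,u)]=Y_k[(0,u-K_k^*x)]=Y_k^{22}[u-K_k^*x].$$
Together with (6), this is (11) with $M_k=H_k-Y_k^{22}=G_k^{22}$. Here $M_k\preceq H_k$ because $Y_k\succeq0$, and $M_k\succeq0$ because $G_k^{22}$ is a diagonal block of (7a) or (7b). Finally, (11) gives $G_k^{21}=-M_kK_k^*$, so $K_k^G=K_k^*$ whenever $M_k$ is invertible. ∎
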